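\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hh}{\widehat H}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{Almost Sure Convergence and Selection of Minima in Multi-Level\\
Markov Chain Monte Carlo Adaptive Stochastic Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-level Monte Carlo (MLMC) reduces the bias of Markov chain gradient estimators by occasionally running a long chain, of length at most $T_n$ at iteration $n$. The known guarantees for MLMC versions of Adagrad and AMSGrad are the same for all $T_n$ between $\sqrt n$ and $n$, but they only concern the gradient at a random iterate. We ask where the iterates go, and show that $T_n$ acts as a temperature. For Morse objectives and uniformly ergodic samplers, the iterates converge almost surely to a local minimizer when $T_n\ll n/\log\log n$, and are almost surely dense in $\mathbb R^d$ when $T_n\gg n/\log\log n$. On the critical scale, MLMC-SGD and MLMC-AMSGrad perform simulated annealing. The energy depends on the widths of the basins of attraction, measured with the asymptotic covariance of the sampler, and not on their depths. We find the exact constant above which the iterates concentrate on the ground states of this energy. As a consequence, any local minimizer can be made the limit by changing only the holding probability of the sampler.
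\end{abstract}

\section{Introduction}

Many problems in learning and inference require minimizing a function $V:\mathbb R^d\to\mathbb R$ whose gradient can only be estimated by Markov chain Monte Carlo. Such estimates are biased. Multi-level Monte Carlo gives a cheap remedy, in which the length of the chain is drawn at random and truncated at a level $T_n$ \citep{DL}. \citet{GB} combined this estimator with Adagrad and AMSGrad. For step sizes $\gamma_n\propto n^{-1/2}$ and any $T_n\propto n^\alpha$ with $1/2\le\alpha\le1$, they bound the expected squared gradient at a random iterate among the first $N$ by $\bigO((\log N)^2/\sqrt N)$. Since the expected cost of an iteration is logarithmic in $T_n$, the choice of $\alpha$ in this range looks harmless.

This bound leaves two questions open: (i) whether the iterates converge, and (ii) which minimizers they favor. For step sizes that are not square-summable, the standard answers to (i) assume that a higher moment of the noise is bounded uniformly in time \citep{Ben,Mer,Ngu}. For $p>2$, the $p$-th moment of the MLMC estimator grows like $T_n^{p/2-1}$. The corresponding series $\sum_n\gamma_n^{1+p/2}T_n^{p/2-1}$ diverges for every such $p$ and every $\alpha\ge1/2$.

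Question (ii) has been studied for other kinds of noise. With light tails, selection is governed by energy barriers \citep{Haj,GM,Azi}. With power-law tails, the size of the basins matters. \citet{PavA} showed that a cooled one-dimensional L\'evy flight either gets trapped or has a limit law that charges every well. \citet{WR} showed that SGD with independent regularly varying noise and gradient clipping spends almost all its time in the widest basins, in the limit where a constant step size tends to zero. Their width is the number of clipped jumps needed to leave a basin. These results do not cover the MLMC estimator, whose power-law tail has a Gaussian cutoff that moves with $n$.

In this work we answer both questions, without adding noise to the algorithms. The cutoff is what makes selection possible. It yields concentration along a single run, with the step sizes and the stationarity rate of \citet{GB}. Our contributions are the following.
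\begin{itemize}
\item We identify $T_n\asymp n/\log\log n$ as the threshold for almost sure convergence, for a class of algorithms that contains MLMC-Adagrad and MLMC-AMSGrad. For $\alpha<1$ the iterates converge to a local minimizer. For $\alpha=1$ they are dense in $\mathbb R^d$.
\item On the critical scale, we determine the minimizers selected by MLMC-SGD and MLMC-AMSGrad, together with the sharp constant for selection. This is an analogue of Hajek's theorem in which width replaces depth.
\item We show that the selected minimizer depends on the Markov kernel, and not only on its invariant distribution.
\end{itemize}
Section~\ref{sec:setting} recalls the algorithms, Section~\ref{sec:main} states the main results, and Section~\ref{sec:lazy} applies them to lazy samplers. The main proofs are in the appendices.

\section{Multi-level estimators and adaptive updates}\label{sec:setting}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms. Squares, minima and maxima of vectors are taken coordinatewise. The letters $C$ and $c$ denote positive constants that do not depend on time and may change from line to line. The $\sigma$-field generated by the first $n$ iterations is $\mathcal F_n$, and $\E_n$, $\P_n$ denote conditioning on it.

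\paragraph{The multi-level estimator.} For $\theta\in\mathbb R^d$, let $P_\theta$ be a Markov kernel on a space $\mathbb X$, with invariant distribution $\pi_\theta$, and let $H_\theta:\mathbb X\to\mathbb R^d$. For a chain $(X_k)_{k\ge1}$ with kernel $P_\theta$ and a \emph{level} $t\in\{2,4,8,\dots\}$, set
\[
Z_t=H_\theta(X_1)+\sum_{k=t/2+1}^{t}H_\theta(X_k)-\sum_{k=1}^{t/2}H_\theta(X_k).
\]
At iteration $n\ge1$, an independent level $t_n$ is drawn with $\P(t_n=t)=1/t$. A chain with kernel $P_{\theta_{n-1}}$ is run from an initial state that may depend on the past. We set $\Hh_n=Z_{t_n}$ if $t_n\le T_n$, and $\Hh_n=H_{\theta_{n-1}}(X_1)$ otherwise. This is the estimator of \citet{DL} and \citet{GB}.

\paragraph{Adaptive updates.} Given $\theta_0\in\mathbb R^d$, $m_0=0$ and $\rho_1\in[0,1)$, let
\begin{equation}\label{eq:algo}
m_n=\rho_1m_{n-1}+(1-\rho_1)\Hh_n,\qquad \theta_n=\theta_{n-1}-\gamma_nA_nm_n,\qquad\gamma_n=C_\gamma n^{-1/2}.
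\end{equation}
MLMC-SGD uses a constant positive definite matrix $A_n$. MLMC-Adagrad uses $\rho_1=0$ and
\[
A_n=\Big\{\varepsilon_0^{-2}I_d+\frac1n\sum_{k=1}^n\Diag(\Hh_k^2\wedge M_0^2)\Big\}^{-1/2},\qquad A_0=\varepsilon_0I_d .
\]
MLMC-AMSGrad uses $W_0=0$, $\rho_2\in[0,1)$ and
\[
W_n=\rho_2W_{n-1}+(1-\rho_2)(\Hh_n^2\wedge\varepsilon_0),\qquad A_n=\Big\{\delta_0I_d+\Diag\big(\max_{k\le n}W_k\big)\Big\}^{-1/2}.
\]
The parameters $\varepsilon_0,M_0,\delta_0>0$ are constant, as in the tuning that gives the rate $(\log N)^2/\sqrt N$.

\paragraph{The truncation level.} Throughout, $T_n\ge2$ is deterministic, $c\sqrt n\le T_n\le Cn$, and the limit
\[
R=\lim_{n\to\infty}\big(2\gamma_n^2\,T_n\log\log n\big)^{1/2}\in[0,\infty]
\]
exists. The idea behind this definition is as follows. A chain of length about $T_n$ is drawn with probability about $1/T_n$. It moves the iterate by a nearly Gaussian vector with variance of order $\gamma_n^2T_n$. The series $\sum_nT_n^{-1}\exp\{-r^2/(2\gamma_n^2T_n)\}$, which counts jumps of size $r$, converges for $r>R$ and diverges for $r<R$.

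\section{Long-run behavior of MLMC adaptive stochastic gradient algorithms}\label{sec:main}

We make three assumptions on the objective and the algorithm, and two on the sampler.
\begin{itemize}
\item[\bf A1] $V$ is of class $C^3$, $\nabla V$ is Lipschitz, and the Hessian is invertible at every critical point. As $\|\theta\|\to\infty$, $V(\theta)\to\infty$ and $\liminf\|\nabla V(\theta)\|>0$.
\item[\bf A2] There is a constant $G$ such that $\|H_\theta(x)\|\le G$ and $\pi_\theta(H_\theta)=\nabla V(\theta)$ for all $\theta$ and $x$.
\item[\bf A3] The matrices $A_n$ are symmetric and $\mathcal F_n$-measurable, with spectrum in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$. Almost surely, $a_n=\|A_n-A_{n-1}\|$ tends to $0$ and $\sum_{k=n}^{2n}a_k\le C$ for all $n$.
\item[\bf H1] There are $\zeta<\infty$ and $\varrho<1$ such that $\mathsf d_{\rm tv}(P_\theta^k(x,\cdot),\pi_\theta)\le\zeta\varrho^k$ for all $\theta$, $x$ and $k$.
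\item[\bf H2] The asymptotic covariance $\Sigma(\theta)=\lim_tt^{-1}\operatorname{Cov}_{\pi_\theta}\big(\sum_{k\le t}H_\theta(X_k)\big)$ is continuous and positive definite at every critical point of $V$.
\end{itemize}
Under A1 there are finitely many critical points. We denote the set of local minimizers by $\M=\{\theta_1^*,\dots,\theta_q^*\}$ and write $\Sigma_i=\Sigma(\theta_i^*)$. Assumption H1 holds, for instance, for iterated sampling--importance resampling when the density of $\pi_\theta$ with respect to the proposal is bounded uniformly in $\theta$ \citep{ALV}. We do not assume that the iterates are bounded.

\subsection{Almost sure behavior in the general preconditioned case}

\begin{theorem}\label{th:as}
Assume A1--A3 and H1--H2, and let $c_0=\frac12(1-\rho_1)\underline\lambda\min_i\lambda_{\min}(\Sigma_i)^{1/2}$.
\begin{itemize}
\item[(i)] If $R=0$, then $\theta_n$ converges almost surely to a local minimizer of $V$.
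\item[(ii)] If $R>0$, then almost surely there is an $i$ such that every $x$ with $\|x-\theta_i^*\|<c_0R$ is a cluster point of $(\theta_n)$.
\end{itemize}
\end{theorem}

Together with Proposition~\ref{prop:check} below, this splits the range $1/2\le\alpha\le1$ in two.

\begin{corollary}
Assume A1--A2 and H1--H2, and run MLMC-SGD, MLMC-Adagrad or MLMC-AMSGrad with $T_n\propto n^\alpha$. If $1/2\le\alpha<1$, the iterates converge almost surely to a local minimizer. If $\alpha=1$, they are almost surely dense in $\mathbb R^d$.
\end{corollary}

For $\alpha=1$, the algorithm thus leaves the global minimizer infinitely often and visits every basin infinitely often. A bound at a random iterate cannot detect this, because the excursions occupy a vanishing fraction of the time.

\subsection{Selection of minima for SGD and AMSGrad}

We now take $0<R<\infty$, that is, $T_n\sim R^2n/(2C_\gamma^2\log\log n)$. Two more assumptions are needed.
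\begin{itemize}
\item[\bf A4] $A_n$ converges almost surely to a deterministic matrix $A$. For each $\eta>0$ there is $c>0$ such that $\P(\sum_{k>n}a_k>\eta)=\bigO(n^{-c})$.
\item[\bf A5] Let $B_j$ be the basin of attraction of $\theta_j^*$ for the flow $\dot y=-A\nabla V(y)$. For each $j$, every trajectory whose limit belongs to $\overline{B_j}$ is contained in $\overline{B_j}$.
\end{itemize}
Assumption A5 always holds when $d=1$. In any dimension, it follows from the inclination lemma when stable and unstable manifolds intersect transversally \citep[Chapter~2]{PdM}.

For $i\ne j$, define the cost of a jump from $\theta_i^*$ to the basin of $\theta_j^*$ by
\[
c_{ij}=\inf_{x\in B_j}(x-\theta_i^*)^\top(A\Sigma_iA)^{-1}(x-\theta_i^*)\in(0,\infty).
\]
Let $\widetilde U_i$ be the least total cost of a spanning tree on $\{1,\dots,q\}$ whose edges are directed towards $i$. The \emph{energy} of $i$ is $U_i=\widetilde U_i-\min_j\widetilde U_j$. The \emph{ground states} form the set $\G=\{i:U_i=0\}$, and we write $\M_*=\{\theta_i^*:i\in\G\}$. Finally, set
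\[
\phi(S)=\min_{i\in S,\,j\notin S}(U_i+c_{ij}),\qquad R_*^2=\max_{\emptyset\ne S\subseteq\G^c}\Big\{\phi(S)-\min_{i\in S}U_i\Big\},
\]
with $R_*=0$ if $\G^c$ is empty.

\begin{theorem}\label{th:select}
Assume A1--A5 and H1--H2, and let $\theta_0$ be arbitrary.
\begin{itemize}
\item[(i)] If $R_*<R<\infty$, then $\dist(\theta_n,\M_*)\to0$ in probability.
\item[(ii)] If $0<R<R_*$, then $\liminf_n\P(\dist(\theta_n,\M_*)>\eta)>0$ for some $\eta>0$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem~\ref{th:select}, suppose that $q=2$ and that the first basin is the wider one, in the sense that $c_{12}>c_{21}$. Then $\theta_n\to\theta_1^*$ in probability if $c_{21}<R^2<\infty$, and this fails if $0<R^2<c_{21}$.
\end{corollary}

For example, let $d=1$, and let $V$ have minimizers at $-1$ and $2$, separated by a maximum at $0$. Let $H_\theta(x)=V'(\theta)+x$, where the $X_k$ are independent uniform signs, and take $A_n=C_\gamma=1$ and $T_n\sim\tau n/\log\log n$. For $\tau>1/2$ the iterates converge in probability to $2$, however deep the well at $-1$ is. By Theorem~\ref{th:as}, the convergence is not almost sure.

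The tree energy comes from \citet{FW}. Critical constants of this kind are classical for finite Markov chains with rare transitions \citep{Haj,Tsi,CK,Tro}. The new part of Theorem~\ref{th:select} is the reduction of \eqref{eq:algo} to a finite-state process, with the costs $c_{ij}$. That process is not Markov, and its transition probabilities are known only on a logarithmic scale. We therefore prove the version of the finite-state result that we need in Appendix~\ref{app:tech}.

\subsection{Verifying assumptions A3 and A4}

\begin{proposition}\label{prop:check}
Assume A1--A2 and H1--H2. All three algorithms of Section~\ref{sec:setting} satisfy A3. MLMC-SGD satisfies A4, and so does MLMC-AMSGrad, with $A=(\delta_0+\varepsilon_0)^{-1/2}I_d$.
\end{proposition}

The clipping in MLMC-AMSGrad therefore saturates in every coordinate, and the relevant basins are those of the ordinary gradient flow.

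\section{Application to lazy samplers}\label{sec:lazy}

The costs $c_{ij}$ decrease when $\Sigma_i$ increases, so a basin in which the sampler mixes slowly is easier to leave. This effect can override any feature of the objective. For a continuous function $\ell:\mathbb R^d\to(0,1]$ bounded away from zero, consider the lazy kernel
\[
P^\ell_\theta=(1-\ell(\theta))\,\mathrm{Id}+\ell(\theta)P_\theta .
\]
It has the same invariant distribution as $P_\theta$, so the optimization problem is unchanged.

\begin{corollary}
Consider MLMC-SGD or MLMC-AMSGrad under A1--A2, A5 and H1--H2. Suppose that $\Gamma(\theta)=\operatorname{Cov}_{\pi_\theta}(H_\theta)$ is continuous. For every $R\in(0,\infty)$ and every local minimizer $\theta_i^*$, there is a function $\ell$ such that the algorithm run with $P^\ell_\theta$ converges in probability to $\theta_i^*$ from every $\theta_0$.
\end{corollary}

\begin{proof}
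The lazy kernel satisfies H1 with rate $1-(1-\varrho)\inf\ell$. The solution of its Poisson equation is that of $P_\theta$ divided by $\ell(\theta)$. Its asymptotic covariance is therefore $(\Sigma+\Gamma)/\ell-\Gamma\succeq\Sigma/\ell$, and H2 holds. The matrix $A$ is unchanged, by Proposition~\ref{prop:check}.

Choose $\ell(\theta_i^*)=1$ and $\ell(\theta_j^*)=\ell_0$ for $j\ne i$. The costs out of $i$ are unchanged, and all other costs are multiplied by at most $\ell_0$. Every tree directed towards some $j\neq i$ contains an edge out of $i$, so $\G=\{i\}$ for small $\ell_0$. To bound $\phi(S)$ for $S\not\ni i$, use the edge from the state of least energy in $S$ to $i$. This gives $R_*^2\le\ell_0\max_{j\neq i}c_{ji}$ in terms of the original costs. Theorem~\ref{th:select}(i) applies once $\ell_0$ is small.
\end{proof}

\citet{PavB} steers a L\'evy flight to a prescribed well by designing a state-dependent tail index. Here a similar effect comes from the mixing speed of the sampler.

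\section{Discussion}

The truncation level, introduced to control the bias, also decides whether an MLMC gradient algorithm converges, anneals, or wanders through the whole space. When convergence of the iterates matters, $T_n$ should be kept below $n/\log\log n$ in order of magnitude, as is the case for $T_n=\sqrt n$. Our statements are asymptotic, and selection takes place on the slow time scale $\log n$. Uniform ergodicity is stronger than the geometric ergodicity assumed by \citet{GB}; we use it only in Appendix~\ref{app:est} and Section~\ref{sec:lazy}. Theorem~\ref{th:select} does not cover MLMC-Adagrad, whose preconditioner keeps changing with the basins visited. That case and the boundary case $R=R_*$ remain open.

\appendix

\section{Tails of the MLMC gradient estimates}\label{app:est}

Assumptions A1--A2 and H1--H2 are in force in all appendices.

\begin{lemma}\label{lem:Z}
The following statements hold uniformly in the initial state of the chain.
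\begin{itemize}
\item[(a)] $\P(\|Z_t\|\ge r)\le Ce^{-cr^2/t}$ for all $\theta$, $t$ and $r>0$.
\item[(b)] Let $I_i(z)=z^\top\Sigma_i^{-1}z$ and $s,\epsilon>0$. There is $\eta>0$ such that, if $\|\theta-\theta_i^*\|\le\eta$ and $1/\eta\le b\le\eta t$, then $Y=Z_t/\sqrt{2tb}$ satisfies
\[
\P(I_i(Y)\ge s)\le e^{-b(s-\epsilon)},\qquad\inf_{z:\,I_i(z)\le s}\P(\|Y-z\|<\epsilon)\ge e^{-b(s+\epsilon)}.
\]
\item[(c)] For each $C_0$ there are a level $t$ and $\eta>0$ such that $\P(|\langle e,Z_t\rangle|\ge C_0)\ge1/2$ for all unit vectors $e$ and all $\theta$ within $\eta$ of a critical point.
\end{itemize}
\end{lemma}

\begin{proof}
We drop $\theta$ from the notation. Let $\bar H=H-\pi(H)$, $g=\sum_{k\ge0}P^k\bar H$ and $v=P(gg^\top)-(Pg)(Pg)^\top$, so that $\pi(v)=\Sigma$. Let $g_2=\sum_{k\ge0}P^k(v-\Sigma)$. By H1 these functions are bounded uniformly in $\theta$. For $\|\lambda\|\le1$, put $\psi=\langle\lambda,g\rangle+\frac12\lambda^\top g_2\lambda$. A Taylor expansion gives
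\[
\log Pe^\psi=P\psi+\tfrac12\lambda^\top v\lambda+\bigO(\|\lambda\|^3)=\psi-\langle\lambda,\bar H\rangle+\tfrac12\lambda^\top\Sigma\lambda+\bigO(\|\lambda\|^3).
\]
Iterate this identity on each half of the chain, with $\lambda$ on the second half and $-\lambda$ on the first. Since $|\psi|\le C\|\lambda\|$ and the mean $\pi(H)$ cancels between the halves,
\begin{equation}\label{eq:mgf}
\Big|\log\E e^{\langle\lambda,Z_t\rangle}-\frac t2\lambda^\top\Sigma(\theta)\lambda\Big|\le C(\|\lambda\|+t\|\lambda\|^3).
\end{equation}
As $\|Z_t\|\le2Gt$, (a) follows from Chernoff's bound in each coordinate, with $\|\lambda\|=cr/t$.

For (b), take any sequence along which $\theta\to\theta_i^*$, $b\to\infty$ and $b/t\to0$. By \eqref{eq:mgf}, $b^{-1}\log\E e^{b\langle\lambda,Y\rangle}\to\lambda^\top\Sigma_i\lambda/4$ for all $\lambda$. This limit is finite and differentiable. By the G\"artner--Ellis theorem \citep[Theorem~2.3.6]{DZ}, $Y$ satisfies a large deviation principle with speed $b$, whose rate is the Legendre transform $I_i$ of the limit. A sequence of counterexamples to (b), with $\eta\to0$ and $z$ convergent, would contradict this.

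Similarly, \eqref{eq:mgf} shows that $Z_t/\sqrt t$ converges in law to $\mathcal N(0,\Sigma(p))$ whenever $t\to\infty$ and $\theta$ tends to a critical point $p$. This gives (c).
\end{proof}

\begin{lemma}\label{lem:H}
\begin{itemize}
\item[(a)] $\E_{n-1}\|\Hh_n\|\le C$, $\E_{n-1}\|\Hh_n\|^2\le C\log(2n)$ and $\|\E_{n-1}\Hh_n-\nabla V(\theta_{n-1})\|\le C\gamma_n$.
\item[(b)] There is $c>0$ such that, for each $r>0$ and large $n$, $\P_{n-1}(\gamma_n\|\Hh_n\|>r)\le C_rn^{-1}e^{-cr^2n/T_n}$.
\item[(c)] Let $0<R<\infty$ and $s,\epsilon>0$. There is $\eta>0$ such that, for large $n$ and on the event $\|\theta_{n-1}-\theta_i^*\|\le\eta$,
\[
\P_{n-1}\big(I_i(\gamma_n\Hh_n)\ge s\big)\le n^{-1}(\log n)^{-s/R^2+\epsilon}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:Z}(a) gives $\E\|Z_t\|^p\le C_pt^{p/2}$, and the moment bounds follow by summing over levels. By telescoping, as in \citet{DL}, $\Hh_n$ has the same conditional mean as the ergodic average at the largest level $t\le T_n$. Its bias is thus at most $C/T_n\le C\gamma_n$.

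The probability in (b) is at most $Cn^{-1}\sum_{t\le T_n}(n/t)e^{-2cr^2n/t}$ for some $c>0$. Factor out $e^{-cr^2n/T_n}$. The remaining sum is at most $C_r$, because the levels form a geometric progression.

In (c), the same computation shows that the levels $t\le n/\log n$ contribute $\bigO(n^{-1-c})$. For the other levels, $\gamma_nZ_t=Z_t/\sqrt{2tb_t}$ with
\[
b_t=(2\gamma_n^2t)^{-1}\ge(1-o(1))R^{-2}\log\log n .
\]
By Lemma~\ref{lem:Z}(b), they contribute at most $Cn^{-1}\sum_tb_te^{-b_t(s-\epsilon')}$, where $\epsilon'$ can be taken arbitrarily small. This sum is of the order of its largest term.
\end{proof}

\section{Almost sure behavior of the iterates}

Assume A3. As in the analysis of AMSGrad by \citet{GB}, we remove the momentum by setting $y_n=\theta_n-\kappa\gamma_nA_nm_n$, where $\kappa=\rho_1/(1-\rho_1)$ and $y_0=\theta_0$. Then
\[
y_n-y_{n-1}=-\gamma_nA_n\Hh_n+\kappa(\gamma_{n-1}A_{n-1}-\gamma_nA_n)m_{n-1},
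\]
where the last term is zero for $n=1$. Let $\xi_n=\Hh_n-\E_{n-1}\Hh_n$ and $\nu_n=1+\|\Hh_n\|+\|m_{n-1}\|$. Lemma~\ref{lem:H}(a) and the Lipschitz continuity of $\nabla V$ give
\begin{equation}\label{eq:rec}
y_n=y_{n-1}-\gamma_nA_{n-1}\{\nabla V(y_{n-1})+\xi_n\}+r_n,\qquad\|r_n\|\le C(a_n+\gamma_n)\gamma_n\nu_n .
\end{equation}
We have $\E\nu_n^2\le C\log(2n)$. Since $T_k\le Ck$, the variables $\gamma_k\Hh_k$ are uniformly sub-Gaussian, so $\E\max_{k\le n}\gamma_k\nu_k\le C\log n$ for $n\ge2$. Also $\sum_{k\le n}a_k\le C\log n$ by A3. Hence
\begin{equation}\label{eq:rem}
\E\sum_{k\le n}\|r_k\|\le C(\log n)^2 .
\end{equation}
Let $\iota_n$ be the index of a minimizer nearest to $y_n$, and let
\[
\Delta_n=\dist(y_n,\M)+(1+\kappa\overline\lambda)\gamma_n\|m_n\|.
\]
If $\Delta_n\le\eta$, then both $y_n$ and $\theta_n$ are within $\eta$ of $\theta^*_{\iota_n}$.

The first lemma bounds the time spent away from $\M$. Near a saddle point it uses a function that grows in the unstable directions, in the spirit of \citet{Pem}.

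\begin{lemma}\label{lem:occ}
For each $\eta>0$ and $n\ge2$, $\sum_{k=1}^n\P(\Delta_k>\eta)\le C_\eta n^{3/4}(\log n)^2$.
\end{lemma}

\begin{proof}
We may take $\eta$ small. Chebyshev's inequality gives $\sum_{k\le n}\P(\gamma_k\|m_k\|>\eta)\le C(\log n)^2$. Since $V$ and $\nabla V$ are Lipschitz, \eqref{eq:rec} gives
\[
\E V(y_k)\le\E V(y_{k-1})-\underline\lambda\gamma_k\E\|\nabla V(y_{k-1})\|^2+C\gamma_k^2\log(2k)+G\E\|r_k\|.
\]
Let $\mathcal C$ be the set of critical points. Summing, and using A1 and \eqref{eq:rem},
\begin{equation}\label{eq:far}
\sum_{k\le n}\gamma_k\P(\dist(y_{k-1},\mathcal C)>\eta)\le C(\log n)^2 .
\end{equation}
It remains to bound the time spent within $\eta$ of a point $p\in\mathcal C\setminus\M$.

\emph{A test function.} For a symmetric matrix $A$ with spectrum in $[\underline\lambda,\overline\lambda]$, let $D=A^{1/2}\nabla^2V(p)A^{1/2}$. Its eigenvalues have modulus at least some $\mu>0$ independent of $A$, and at least one is negative. Write $w=A^{-1/2}(y-p)=u+v$, with $u$ and $v$ in the negative and positive spectral subspaces of $D$. The corresponding projections are Lipschitz functions of $A$. There is $C_1>0$ such that $\|A^{1/2}\nabla V(y)-Dw\|\le C_1\|w\|^2$ for $\|y-p\|\le1$. For large $n$, put
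\[
\epsilon=n^{-1/4},\qquad\psi(u)=(\epsilon^2+\|u\|^2)^{1/2},\qquad\varphi_0(y,A)=\psi(u)-\frac{C_1}\mu\|v\|^2 .
\]
Let $\varphi=\chi\varphi_0$, where $\chi(y)\in[0,1]$ is Lipschitz, equal to $1$ for $\|y-p\|\le2\eta$ and to $0$ for $\|y-p\|\ge3\eta$. Then $\varphi$ is bounded and Lipschitz in $(y,A)$, uniformly in $n$.

\emph{Its drift.} For $n<k\le2n$, write $y=y_{k-1}$, $A=A_{k-1}$, $y^+=y_k-r_k$ and $d_k=\E_{k-1}\varphi(y^+,A)-\varphi(y,A)$. We have $\E_{k-1}\|y^+-y\|\le C\gamma_k$ and $\E_{k-1}\|y^+-y\|^2\le Cn^{-1}\log n$.

If $\dist(y,\mathcal C)>\eta$, we use $d_k\ge-C\gamma_k$. If $y$ is within $\eta$ of a critical point other than $p$, then $\varphi(y,A)=0$ and $|\varphi(y^+,A)|\le C\|y^+-y\|^2$, so $d_k\ge-Cn^{-1}\log n$.

Now let $\|y-p\|\le\eta$. Then $|\varphi-\varphi_0|(y^+,A)\le C\|y^+-y\|^2$. Let $u^+,v^+$ be the components associated with $y^+$, and let $\mathsf B=\psi(u^+)-\psi(u)-\langle\nabla\psi(u),u^+-u\rangle$, which is non-negative by convexity. We have
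\begin{align*}
\E_{k-1}\psi(u^+)-\psi(u)&\ge\gamma_k\mu\|u\|^2/\psi(u)-C_1\gamma_k\|w\|^2+\E_{k-1}\mathsf B,\\
\E_{k-1}\|v^+\|^2-\|v\|^2&\le-2\gamma_k\mu\|v\|^2+2C_1\gamma_k\|w\|^3+Cn^{-1}\log n .
\end{align*}
For small $\eta$ and large $n$, both $\|w\|$ and $\psi(u)$ are at most $\mu/(4C_1)$. Therefore
\[
d_k\ge\frac{\gamma_k\mu\|u\|^2}{2\psi(u)}+\E_{k-1}\mathsf B-Cn^{-1}\log n .
\]
If $\|u\|\ge\epsilon$, the first term is at least $cn^{-3/4}$. Suppose instead that $\|u\|<\epsilon$ and $\|\theta_{k-1}-y\|\le\eta$. The vector $\nabla V(y)+\xi_k-\Hh_k$ is bounded, so Lemma~\ref{lem:Z}(c) gives $\P_{k-1}(\|u^+-u\|\ge\gamma_k)\ge c$. The Hessian of $\psi$ is at least $c/\epsilon$ on the ball of radius $2\epsilon$, we have $\gamma_k\le\epsilon$, and $\mathsf B$ increases along rays from $u$. Hence $\E_{k-1}\mathsf B\ge c\gamma_k^2/\epsilon\ge cn^{-3/4}$.

\emph{Conclusion.} We have $|\varphi(y_k,A_k)-\varphi(y^+,A)|\le C(\|r_k\|+a_k)$. Summing over $k$ and using A3, \eqref{eq:rem} and \eqref{eq:far},
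\[
n^{-3/4}\sum_{n<k\le2n}\P\big(\|y_{k-1}-p\|\le\eta,\ \|\theta_{k-1}-y_{k-1}\|\le\eta\big)\le C(\log n)^2 .
\]
The bound on $\gamma_k\|m_k\|$ removes the second condition. Summing over dyadic ranges ends the proof.
\end{proof}

Call step $n$ \emph{long} if $n^{7/8}<t_n\le T_n$, and let $\mathsf L_n$ be the indicator of this event. It is independent of $\mathcal F_{n-1}$, and $\E\mathsf L_n\le2n^{-7/8}$. Call an interval of integers a \emph{window} if its step sizes sum to at most $1$. Define $e_n$ by
\begin{equation}\label{eq:e}
y_n=y_{n-1}-\gamma_nA_{n-1}\{\nabla V(y_{n-1})+\mathsf L_n\Hh_n\}+e_n .
\end{equation}
Let $\mathcal E_N$ be the largest norm of a sum of the $e_n$ over a window in $(N,4N]$, and let $\nu_N^*=\max_{N<n\le4N}\gamma_n\nu_n$.

\begin{lemma}\label{lem:short}
For all $\eta,r>0$ and large $N$,
\[
\P\Big(\mathcal E_N>\eta+C\nu_N^*\sum_{N<n\le4N}a_n\Big)\le C_\eta N^{-3/8},\qquad
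\P(\nu_N^*>r)\le C_r\exp\Big(-cr^2\min_{N/2<n\le4N}\frac n{T_n}\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi_n'$ be $(1-\mathsf L_n)\Hh_n$ minus its conditional mean. Then
\[
e_n=-\gamma_nA_{n-1}\xi_n'+\gamma_nA_{n-1}\E_{n-1}[\mathsf L_n\Hh_n]+r_n .
\]
By Lemma~\ref{lem:Z}(a), $\E\|\xi_n'\|^{16}\le Cn^{49/8}$. A window has at most $C\sqrt N$ elements. Recall Rosenthal's inequality for martingales, $\E\max_k\|M_k\|^p\le C_p(\E\langle M\rangle^{p/2}+\sum_k\E\|M_k-M_{k-1}\|^p)$. Apply it with $p=16$ and take a union bound over the left endpoint. The probability that the first term has a window sum larger than $\eta/3$ is at most
\[
CN\big\{(N^{-1/2}\log N)^8+N^{1/2-8+49/8}\big\}\le CN^{-3/8}.
\]
The window sums of the second term are $\bigO(N^{-7/16})$. For the third term we use \eqref{eq:rec}. By the Cauchy--Schwarz inequality, the window sums of $\gamma_n^2\nu_n$ are at most $CN^{-1/4}(\sum_{N<n\le4N}\gamma_n^2\nu_n^2)^{1/2}$. This quantity has second moment $\bigO(N^{-1/2}\log N)$, which proves the first bound.

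The second bound follows from Lemma~\ref{lem:H}(b), because for $N<n\le4N$,
\[
\gamma_n\|m_{n-1}\|\le\max_{N/2<k<n}\gamma_k\|\Hh_k\|+CN\rho_1^{N/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:as}}

By Lemma~\ref{lem:occ}, almost surely, for all $\eta>0$,
\begin{equation}\label{eq:sum}
\sum_nn^{-1}\mathbf 1_{\{\Delta_n>\eta\}}<\infty .
\end{equation}

\paragraph{The case $R=0$.} Here $n/(T_n\log\log n)\to\infty$. By Lemma~\ref{lem:short}, A3 and the Borel--Cantelli lemma, $\nu_N^*\to0$ and $\mathcal E_N\to0$ almost surely along $N=4^k$. The probability that some window in $(N,4N]$ contains two long steps is $\bigO(N^{3/2-7/4})$, which is also summable. So, almost surely, $\theta_n-y_n\to0$ and the window sums of $y_n-y_{n-1}+\gamma_nA_{n-1}\nabla V(y_{n-1})$ tend to $0$.

Fix such a trajectory and a small $h>0$. Choose times $n_j$ such that the step sizes in $(n_j,n_{j+1}]$ sum to a number in $[h,2h]$. Put $z_j=y_{n_j}$ and $g_j=\|\nabla V(z_j)\|$. Gronwall's lemma and the smoothness of $V$ give
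\[
\max_{n_j\le n\le n_{j+1}}\|y_n-z_j\|\le Chg_j+o(1),\qquad V(z_{j+1})\le V(z_j)-\tfrac12\underline\lambda hg_j^2+o(1).
\]
The upward increments of $V(z_j)$ tend to $0$. For large $j$, the increments are negative while $V(z_j)$ lies in a given closed interval without critical values, bounded or not. Such an interval is upcrossed finitely often, so $V(z_j)$ has a limit, and the limit is finite. Then $g_j\to0$ and $z_{j+1}-z_j\to0$. By A1, $y_n$ converges to a critical point, which lies in $\M$ by \eqref{eq:sum}.

\paragraph{The case $R>0$.} Let $\Omega_i$ be the event that $\sum_{n\ge2}(n\log n)^{-1}\mathbf 1_{\{\iota_{n-1}=i\}}=\infty$. These events cover the probability space. The set of cluster points is closed, so it suffices to show that a fixed $x$ with $\|x-\theta_i^*\|<c_0R$ is a cluster point almost surely on $\Omega_i$.

Choose $R'<R$ with $\|x-\theta_i^*\|<c_0R'$, and let $0<\epsilon\le R'^2/4$. The vector $z_n=(1-\rho_1)^{-1}A_{n-1}^{-1}(\theta_i^*-x)$ is $\mathcal F_{n-1}$-measurable and satisfies $I_i(z_n)\le R'^2/4$. For large $n$ there is a level $t\le T_n\wedge n$ such that $b=(2\gamma_n^2t)^{-1}$ lies between $R'^{-2}\log\log n$ and twice this number. Lemma~\ref{lem:Z}(b) provides $\eta\le\epsilon$ such that, for large $n$ and on $\{\iota_{n-1}=i,\ \Delta_{n-1}\le\eta\}$,
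\[
\P_{n-1}(\|\gamma_n\Hh_n-z_n\|<\epsilon)\ge t^{-1}e^{-bR'^2/2}\ge(n\log n)^{-1}.
\]
By \eqref{eq:sum} and L\'evy's conditional Borel--Cantelli lemma, almost surely on $\Omega_i$ these two events occur together infinitely often. At such times, \eqref{eq:algo} gives $\|\theta_n-x\|\le C(\epsilon+a_n)$. Since $a_n\to0$ and $\epsilon$ is arbitrary, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:check}}

There is nothing to prove for SGD. For the other two algorithms, the spectral bounds follow from the clipping. For Adagrad, $a_n\le C/n$. For AMSGrad, $A_n$ is diagonal and non-increasing, and $A_n\succeq A=(\delta_0+\varepsilon_0)^{-1/2}I_d$. Hence $\sum_{k>n}a_k\le\operatorname{tr}(A_n-A)$, which gives A3.

Fix a coordinate $j$ and an integer $l$. If $\Hh_{k,j}^2\ge\varepsilon_0$ at $l$ consecutive steps, then the $j$-th coordinate of $W$ reaches $\varepsilon_0(1-\rho_2^l)$. To obtain A4, it therefore suffices to show that such a run occurs by time $n$ with probability $1-\bigO(n^{-1/5})$.

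Take the level $t$ given by Lemma~\ref{lem:Z}(c) for $C_0=\sqrt{\varepsilon_0}$. Suppose that $\Delta_k\le\eta$, with $\eta$ small and $k$ large. As long as the next $l$ steps use the level $t$, the iterate moves by at most $Cl(\eta+\gamma_kt)$, and so stays where that lemma applies. Thus a run starts at step $k+1$ with conditional probability at least $(2t)^{-l}$.

By Lemma~\ref{lem:occ} and Markov's inequality, with probability $1-\bigO(n^{-1/5})$ at least $n/4$ indices $k\in[n/2,n-l]$ satisfy $\Delta_k\le\eta$. Selecting them greedily gives $\lfloor n/(4l)\rfloor$ disjoint trials that start at stopping times. The probability that so many trials all fail is exponentially small. \qed

\section{Selection of minima}

Assume A3--A5 and $0<R<\infty$. Let $\sigma_k=\iota_{4^k}$, and let $\tilde c_{ij}$ be the least total cost of a directed path from $i$ to $j$.

\begin{proposition}\label{prop:red}
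For all $\epsilon,\beta>0$, the following holds for large $k$. For all $i\ne j$ and all $E\in\mathcal F_{4^k}$ with $E\subseteq\{\sigma_k=i\}$,
\begin{equation}\label{eq:trans}
k^{-c_{ij}/R^2-\epsilon}\,\P(E)-k^{-\beta}\le\P(E\cap\{\sigma_{k+1}=j\})\le k^{-\tilde c_{ij}/R^2+\epsilon}\,\P(E)+k^{-\beta}.
\end{equation}
Moreover, $\theta_n-\theta^*_{\sigma_k}\to0$ in probability when $k=\lfloor\log_4n\rfloor$.
\end{proposition}

\begin{proof}
Let $J_n=-\gamma_nA\Hh_n$. We use the $\delta$-paths of Lemma~\ref{lem:path}.

\emph{Step 1: a good event.} Given $\beta$, there is $M$ such that, for every $\delta>0$, the following two properties hold with probability $1-\bigO((\log N)^{-\beta})$.
\begin{itemize}
\item[(G1)] Every stretch of $(y_n)_{N\le n\le4N}$ without a long step is a $\delta$-path.
\item[(G2)] At every long step $n\in(N,4N]$, we have $\Delta_{n-1}\le\delta$, $\|y_n-y_{n-1}-J_n\|\le\delta$ and $\|y_n\|\le M$.
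\end{itemize}
Indeed, $n/T_n\ge c\log\log n$, so Lemma~\ref{lem:short} bounds $\nu_N^*$ by a constant depending on $\beta$, with the required probability. By A4 and the same lemma, $\mathcal E_N$ and $\sup_{n\ge N}\|A_n-A\|$ are then smaller than any fixed number, outside a further event of probability $\bigO(N^{-c})$. By Lemma~\ref{lem:occ}, the probability of a long step with $\Delta_{n-1}>\delta$ is $\bigO(N^{3/4-7/8}(\log N)^2)$. Both properties now follow from \eqref{eq:e}.

\emph{Step 2: a bound at fixed times.} For all $\eta,\beta>0$,
\begin{equation}\label{eq:fixed}
\P(\Delta_n>\eta)=\bigO((\log n)^{-\beta}).
\end{equation}
To see this, consider the interval $(n-n^{4/5},n]$. It contains a long step with probability $\bigO(n^{4/5-7/8})$. By Lemma~\ref{lem:occ} and Markov's inequality, it contains a time $n'$ with $\Delta_{n'}\le\delta$, except with probability $\bigO(n^{3/4-4/5}(\log n)^2)$. Now apply (G1) with $N=\lfloor n/2\rfloor$, Lemma~\ref{lem:path}(a), and Chebyshev's inequality for $\gamma_n\|m_n\|$.

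\emph{Step 3: how the label $\iota_n$ changes.} Fix a small $\epsilon$ and $i\neq j$. Choose $x\in B_j$ with $I_i(A^{-1}(x-\theta_i^*))\le c_{ij}+\epsilon$. Choose $r>0$ such that the balls of radius $3r$ around $x$ and around each minimizer lie in their respective basins. Let $\eta\le r/3$ be small, depending on $\epsilon$ and $r$, and let $\delta\le\eta$ be given by Lemma~\ref{lem:path} for $\eta$ and $M$.

Take $N=4^k$, and call $n\in[N,4N]$ a \emph{resting time} if $\Delta_n\le\delta$. Let $\Omega_k'$ be the event that (G1) and (G2) hold and that $N$ and $4N$ are resting times. It has probability $1-\bigO(k^{-\beta})$. On $\Omega_k'$, let $n-1<n'$ be consecutive resting times. By (G2), no step in $(n,n']$ is long. Lemma~\ref{lem:path} then gives
\begin{equation}\label{eq:star}
\iota_{n'}=\iota_{n-1}\ \text{ if step $n$ is not long},\qquad
\dist(\theta^*_{\iota_{n-1}}+J_n,B_{\iota_{n'}})\le3\eta\ \text{ if it is long}.
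\end{equation}
Call step $n$ \emph{big} if $\|J_n\|>r$. By \eqref{eq:star}, the label changes between resting times only through big steps. By Lemma~\ref{lem:H}(b), the conditional probability given $\mathcal F_n$ of a big step in $(n,4N]$ is $o(1)$, uniformly in $n\in[N,4N]$. Together with \eqref{eq:fixed}, this proves the last assertion of the proposition.

\emph{Step 4: the upper bound.} On $E\cap\Omega_k'\cap\{\sigma_{k+1}=j\}$, erase the loops from the sequence of labels at resting times. By \eqref{eq:star}, for small $\eta$ we obtain distinct states $i=i_0,\dots,i_l=j$ and times $N<n_1<\dots<n_l\le4N$ such that
\[
\|\theta_{n_h-1}-\theta^*_{i_{h-1}}\|\le\eta,\qquad I_{i_{h-1}}(\gamma_{n_h}\Hh_{n_h})\ge c_{i_{h-1}i_h}-\epsilon,\qquad1\le h\le l .
\]
For fixed states and times, successive conditioning and Lemma~\ref{lem:H}(c) bound the probability of this event within $E$ by $\P(E)N^{-l}k^{-\tilde c_{ij}/R^2+\bigO(\epsilon)}$. There are at most $(3N)^l$ choices of times, and boundedly many choices of states.

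\emph{Step 5: the lower bound.} We have $T_n\sim R^2n/(2C_\gamma^2\log k)$ uniformly on $(N,4N]$, so $T_n$ grows by a factor close to $4$ over this range. Hence there are a level $t$ and at least $c_\epsilon N$ indices $n\in(N,4N]$ with $(1-\epsilon)T_n\le t\le T_n$. For each such $n$, let $E_n$ be the intersection of the following three events:
\begin{itemize}
\item $E$ holds, no step in $(N,n)$ is big, $\Delta_{n-1}\le\delta$ and $\iota_{n-1}=i$;
\item $t_n=t$ and $\|\theta_i^*+J_n-x\|\le r$;
\item no step in $(n,4N]$ is big.
\end{itemize}
By Step 3 and \eqref{eq:fixed}, the first event has probability at least $\P(E)/2-\bigO(k^{-\beta})$. Given the past, the second then has probability at least $N^{-1}k^{-c_{ij}/R^2-\bigO(\epsilon)}$, by Lemma~\ref{lem:Z}(b) with $b=(2\gamma_n^2t)^{-1}$. The third has conditional probability at least $1/2$.

On $E_n$, step $n$ is long and is the only big step. The events $E_n$ are therefore disjoint, and \eqref{eq:star} gives $\sigma_{k+1}=j$ on $E_n\cap\Omega_k'$. Sum over $n$ and subtract the probability that $\Omega_k'$ fails. Since $\epsilon$ and $\beta$ are arbitrary, Steps 4 and 5 prove \eqref{eq:trans}.
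\end{proof}

\subsection{Proof of Theorem~\ref{th:select}}

If $\G^c$ is empty, the claim follows from \eqref{eq:fixed}. Otherwise, Lemma~\ref{lem:anneal} applies to $(\sigma_k)$ by \eqref{eq:trans}. The last assertion of Proposition~\ref{prop:red} transfers both of its conclusions to $\theta_n$. \qed

\section{Technical results}\label{app:tech}

A \emph{$\delta$-path} is a finite sequence satisfying $x_n=x_{n-1}-\gamma_nA\nabla V(x_{n-1})+e_n'$, in which the step sizes, and the norms of the window sums of the $e_n'$, are at most $\delta$. Time along a path is measured by the sum of the step sizes. The next lemma is a variant of the pseudo-trajectory arguments of \citet{Ben}.

\begin{lemma}\label{lem:path}
Assume A5. For all $\eta,M>0$ there is $\delta>0$ such that every $\delta$-path has the following properties.
\begin{itemize}
\item[(a)] If it starts within $\delta$ of $\theta_i^*$, it stays within $\eta$ of $\theta_i^*$.
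\item[(b)] If it starts at a point $x$ with $\|x\|\le M$ and ends within $\delta$ of $\theta_j^*$, then $\dist(x,B_j)\le\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
By Gronwall's lemma, as $\delta\to0$, $\delta$-paths follow the flow uniformly over time intervals of bounded length. Let $\mathcal K$ be a closed ball centered at a critical point $p$ and containing no other critical point. Suppose that a sequence of $\delta$-paths, with $\delta\to0$, start at points tending to $p$ and leave $\mathcal K$. The first exit times tend to infinity. Any limit $x\in\partial\mathcal K$ of the exit points therefore has its backward orbit in $\mathcal K$. That orbit converges to $p$, so $V(x)<V(p)$. This is impossible if $p\in\M$ and $\mathcal K$ is small, which proves (a).

For (b), let $\mathcal R$ be the set of limits of starting points of $\delta$-paths, with $\delta\to0$, whose endpoints tend to $\theta_j^*$. This set is closed, and by compactness it suffices to show that $\mathcal R\subseteq\overline{B_j}$. If $x\in\mathcal R\setminus\overline{B_j}$, the durations of the corresponding paths tend to infinity. So the forward orbit of $x$ and its limit lie in $\mathcal R$. By A5, the limit is not in $\overline{B_j}$.

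Suppose that $\mathcal R\setminus\overline{B_j}$ is not empty, and take a critical point $p$ in it with $V(p)$ minimal. The first paragraph, with $\mathcal K$ disjoint from $\overline{B_j}$, gives $x\in\mathcal R\setminus\overline{B_j}$ with $V(x)<V(p)$. The limit of the orbit of $x$ contradicts the choice of $p$.
\end{proof}

The first part of the next proof adapts the level-set method of \citet{LS}. The second uses the balance of flows across cuts, as in \citet{CK}.

\begin{lemma}\label{lem:anneal}
Let $(\sigma_k)$ satisfy \eqref{eq:trans}. If $R>R_*$, then $\P(\sigma_k\in\G)\to1$. If $R<R_*$, then with positive probability $\sigma_k\notin\G$ for all large $k$.
\end{lemma}

\begin{proof}
Divide the costs by $R^2$, so that $R=1$.

\emph{Preliminaries.} By the Markov chain tree theorem \citep[Chapter~6, Lemma~3.1]{FW}, the invariant probability of a state $i$ is proportional to the sum, over spanning trees directed towards $i$, of the products of the transition rates. For the rates $e^{-bc_{ij}}$, it is of order $e^{-bU_i}$ as $b\to\infty$. The stationary flows into and out of a set are equal, so $\phi(S)=\phi(S^c)$. Taking $S=\{j\}$ gives $U_j\le U_i+c_{ij}$. Applying this along a path up to an edge that crosses the cut, we get
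\begin{equation}\label{eq:cut}
U_i+\tilde c_{ij}\ge\phi(S)\quad\text{whenever exactly one of $i$ and $j$ is in $S$.}
\end{equation}
Some state has probability at least $1/q$ at time $k-1$. Hence \eqref{eq:trans} gives $\P(\sigma_k=j)\ge k^{-C}$ for all $j$ and large $k$.

\emph{The case $R_*<1$.} Let $p_k$ be the law of $\sigma_k$ and $Q_k(i,j)=\P(\sigma_{k+1}=j\mid\sigma_k=i)$, so that $p_{k+1}=p_kQ_k$. Fix a small $\epsilon$, then a large $K$. For $K/2\le k\le K$ and $i\ne j$, the lower bound on $p_k$ and \eqref{eq:trans} give
\[
K^{-c_{ij}-\epsilon}\le Q_k(i,j)\le K^{-\tilde c_{ij}+\epsilon}.
\]
Order the states so that $U_1\le\dots\le U_q$. Put $\mu_i=K^{-U_i}$, $\Lambda=K^{3\epsilon}$ and $w_i=(q+1)^{\#\{j:U_j>U_i\}}$. Regard $\mu$ and $w$ as measures, and let $\bar w$ be the total mass of $w$. Note that $w_i\ge1+w(\{j:U_j>U_i\})$. Define
\[
f(S)=\sum_{i\in S}\mu_i\Lambda^{-w(S\cap\{1,\dots,i\})}.
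\]
Add a state $i\notin S$ to $S$. The terms of energy less than $U_i$ do not change. The sum of the terms of energy $U_i$ increases by $\mu_i\Lambda^{-x}$, where $x=w_i+w(\{j\in S:U_j\le U_i\})$ satisfies $w(S)+1\le x\le w(S\cup\{i\})$. The remaining terms decrease, by at most $\mu(\{j:U_j>U_i\})$ in total. For small $\epsilon$ and large $K$, this is at most $\frac12\mu_i\Lambda^{-\bar w}$. Adding states one at a time, we obtain, for $S'\subseteq S\subseteq S''$,
\begin{equation}\label{eq:f}
f(S)-f(S')\ge\tfrac12\Lambda^{-w(S)}\mu(S\setminus S'),\qquad f(S'')-f(S)\le\Lambda^{-w(S)-1}\mu(S''\setminus S).
\end{equation}

Let $F_k=\max_{S\ne\emptyset}p_k(S)/f(S)$. For $\emptyset\neq S\subseteq\G^c$ and $u\in(0,1)$, let $S_u=\{i:Q_k(i,S)>u\}$. Then
\[
p_{k+1}(S)=\int_0^1p_k(S_u)\,du\le F_k\int_0^1f(S_u)\,du .
\]
Since $Q_k(i,i)>1/2$, we have $S_u\supseteq S$ for $u<1/2$ and $S_u\subseteq S$ for $u>1/2$. By \eqref{eq:f} and \eqref{eq:cut},
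\begin{align*}
\int_0^1f(S_u)\,du-f(S)&\le\Lambda^{-w(S)}\Big\{\Lambda^{-1}\sum_{j\notin S}\mu_jQ_k(j,S)-\frac12\sum_{i\in S}\mu_iQ_k(i,S^c)\Big\}\\
&\le\Lambda^{-w(S)}\big\{q^2K^{-\phi(S)-2\epsilon}-\tfrac12K^{-\phi(S)-\epsilon}\big\}\le-\tfrac14\Lambda^{-\bar w}K^{-\phi(S)-\epsilon}.
\end{align*}
As $f(S)\le qK^{-\min_SU}$, the right-hand side is at most $-\upsilon f(S)$, where $\upsilon=(4q)^{-1}K^{-R_*^2-(3\bar w+1)\epsilon}$. If instead $S$ meets $\G$, then $f(S)\ge\Lambda^{-\bar w}$. Therefore
\[
F_{k+1}\le\max\{(1-\upsilon)F_k,\ \Lambda^{\bar w}\}.
\]
Now $F_{\lceil K/2\rceil}$ is at most polynomial in $K$, while $\upsilon K\ge K^c$ for small $\epsilon$. Hence $F_K\le\Lambda^{\bar w}$, and $p_K(i)\le K^{-U_i+3\bar w\epsilon}\to0$ for $i\notin\G$.

\emph{The case $R_*>1$.} Choose $S\subseteq\G^c$ and $i_0\in S$ with $\phi(S)>\lambda_0$, where $\lambda_0=U_{i_0}+1$. We now let $p_k$ be the law of $\sigma_k$ given $\sigma_K=i_0$, for $k\ge K$. Since $\P(\sigma_K=i_0)\ge K^{-C}$, the bounds \eqref{eq:trans} hold under this conditioning, with additive errors $k^{-2}$. Let $S'$ be the set of $i\in S$ such that
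\[
\lim_{K\to\infty}\sum_{k\ge K}k^{U_i-\lambda}p_k(i)=0\quad\text{for every }\lambda>\lambda_0 .
\]
It contains $i_0$. By \eqref{eq:trans} and \eqref{eq:cut}, the conditional probability $x_k$ of an exit from $S'$ at step $k$ satisfies
\begin{equation}\label{eq:exit}
x_k\le q\sum_{j\in S'}k^{U_j-\phi(S')+\epsilon}p_k(j)+q^2k^{-2}.
\end{equation}

We claim that $\phi(S')>\lambda_0$. If not, the identity $\phi(S')=\phi(S'^c)$ provides $i\notin S'$ and $j\in S'$ with $U_i+c_{ij}=\phi(S')\le\lambda_0$. Then $i\in S$, since $\phi(S^c)>\lambda_0$. Given $\lambda>\lambda_0$, choose $\epsilon$ with $\lambda-2\epsilon>\lambda_0$, and put $a=\lambda-\phi(S')-\epsilon>0$. The process starts in $S'$, so each entrance into $S'$ is preceded by its own exit. Weighting step $k$ by $k^{-a}$ and counting only the entrances from $i$ to $j$, we get
\[
\sum_{k\ge K}k^{U_i-\lambda}p_k(i)\le\sum_{k\ge K}k^{-a}x_k+o(1)\le q\sum_{j'\in S'}\sum_{k\ge K}k^{U_{j'}-(\lambda-2\epsilon)}p_k(j')+o(1)\longrightarrow0 .
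\]
Thus $i\in S'$, a contradiction.

With $\phi(S')>\lambda_0$ and $\epsilon$ small, \eqref{eq:exit} gives $\sum_{k\ge K}x_k\to0$. So for large $K$, with positive probability, $\sigma_k\in S'\subseteq\G^c$ for all $k\ge K$.
\end{proof}

\end{document}
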